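\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{pgfplots}
\pgfplotsset{compat=1.18}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE \bf Feedback Control of Adherence in Vehicle Rebalancing Networks:\\ When Human Drivers Can Match an Autonomous Fleet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rebalancing plans are executed by drivers whose willingness to follow them depends on their own allocation history. We ask how much service this costs in the long run. We extend the Beta--Bernoulli adherence model of Brar, Su, Kaur, and Zardini from one market to space--time networks with $K$ heterogeneous drivers, and analyze the stochastic system without a mean-field closure. Demand is Poisson, matching is uniform, and beliefs are updated once per epoch.
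Suppose the environment is the same in every epoch and every driver, left alone, has an allocation rate of at least $b\in(0,1/2)$. We prove that a projection feedback policy then attains every service vector available to a fully controlled fleet, up to $O(\sqrt{K\log K})$ rides per epoch, for fixed $b$, network size, and bound on the prior counts. It needs no payments and works from any initial adherence. The transient decays as $t^{-b}$, and this exponent cannot be improved. The long-run guarantee persists when beliefs and preferences are estimated from data. On an explicit network, every constant policy loses order $K$.
For time-varying demand of order $K$ in every market, with baseline participation bounded away from zero, we find a sharp threshold in the largest ratio $\kappa$ of baseline supply to demand. If $\kappa<4$, full adherence and full service are attained together as $K\to\infty$. If $\kappa>4$, the best worst-case guarantee on adherence and on per-epoch service is $(1-\sqrt{1-4/\kappa})/2$.
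\end{abstract}

\section{Introduction}
The theory of vehicle rebalancing in Mobility-on-Demand systems was developed largely for fleets that execute commands \cite{zardini}. For such fleets, fluid and network-flow programs describe the demand that can be served \cite{pavone}, and they bound the performance of routing policies in large markets \cite{braverman}. They are the natural benchmark for a platform that can only advise its drivers.

More recent work plans for partial compliance. Route recommendations can be chosen so that expected flows track a system optimum under a learned compliance model \cite{bang}. Adherence-aware rebalancing adds a confidence variable that evolves by a Beta rule \cite{josang,aavr}, and has been combined with monetary incentives \cite{policymap}. These rebalancing methods optimize one epoch at a time and assess the long-run effect by simulation. Modeling the multi-period evolution of adherence is named as a research direction in \cite{aavr}.

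Another line of work proves convergence of compliance dynamics. Zhu and Savla \cite{zhu} treat nonatomic routing on parallel links, where compliance depends on population regret and the signal is fixed and satisfies an obedience condition. Closest to this paper, Brar, Su, Kaur, and Zardini \cite{brar} couple belief-driven participation with congestion in one market. For a mean-field recursion under uniform constant control no weaker than baseline participation, they prove global convergence and identify a trade-off between adherence and throughput. They leave dynamic policies, spatial networks, and parameter estimation open.

These results do not say whether drivers with evolving beliefs can deliver the service of an autonomous fleet. The difficulty is circular: the platform needs adherence to relieve congestion, and congestion destroys adherence. We show that, in a time-homogeneous environment, the platform does not need everyone's trust. Under a suitable feedback, a driver whose adherence has positive marginal value is sent only to markets with spare demand, so that driver's belief tends to rise. The remaining beliefs may fall, but they have no first-order effect on the service deficit. The use of a projection with a squared-distance potential goes back to Blackwell \cite{blackwell}, and tracking a target with expected supply appears in \cite{bang,aavr}. The new ingredient is the alignment between marginal values and belief drifts.

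This paper makes three contributions.
First, for time-homogeneous networks in which each driver has a positive baseline allocation rate, we prove that feedback attains the whole service region of an autonomous fleet, up to a term sublinear in the fleet size (Theorems~\ref{thm:main} and~\ref{thm:region}). Beliefs and preferences need not be known if acceptance decisions are observed (Theorem~\ref{thm:data}).
Second, we show that the convergence exponent is optimal, and that constant policies cannot give this guarantee even if they are personalized (Theorems~\ref{thm:rate} and~\ref{thm:static}).
Finally, for large markets with time-varying demand, we determine the exact worst-case levels of adherence and service for every oversupply ratio other than $4$ (Theorems~\ref{thm:below} and~\ref{thm:above}). Below $4$, the trade-off of \cite{brar} is a lower-order effect. Above $4$, there are instances in which no policy restores trust.

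Section~\ref{sec:model} sets up the network model, Section~\ref{sec:theory} contains the policy and all proofs, and Section~\ref{sec:numerical} works through two examples.

\section{Model Formulation}\label{sec:model}
There are $K$ agents (drivers) $i\in\mathcal I$, $m$ markets $z\in\mathcal Z$, and epochs $t\in\mathbb Z_{\ge0}$. Let $\mathcal F_{t-1}$ be the information available before the recommendations of epoch $t$, and write $\E_t:=\E[\,\cdot\mid\mathcal F_{t-1}]$. Inequalities, minima, and positive parts of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Markets and Itineraries}

\begin{definition}[Itineraries]
An itinerary is a set $a\subseteq\mathcal Z$, identified with its indicator vector. Agent $i$ has a nonempty family $\mathcal A_i$ of feasible itineraries, closed under taking subsets, each of size at most $L$, where $1\le L\le m$. We set $Q_i:=\operatorname{conv}\mathcal A_i$ and $Q:=\sum_iQ_i$.
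\end{definition}

The empty itinerary means staying off duty. Every set $\sum_ix_iQ_i$ with $x_i\ge0$ is \emph{down-closed}: if it contains $f$ and $0\le f'\le f$, it contains $f'$. Indeed, deleting market $z$ from all itineraries with a common probability scales coordinate $z$ and leaves the others unchanged.

\begin{exmp}[Special cases]
Taking $m=1$ and $\mathcal A_i=\{\emptyset,\{1\}\}$ gives the microscopic model of \cite{brar}. Taking $L=1$ gives repositioning among the zones each driver can reach. If an epoch is a shift and a market is an origin--destination--departure-time triple, itineraries are the sets of trips along paths of a time-expanded network. This covers travel times, empty rebalancing trips, and demand that varies within the shift.
\end{exmp}

\subsection{Recommendations and Adherence}
Agent $i$ has parameters $\alpha_i(t),\beta_i(t)>0$, count $n_i(t):=\alpha_i(t)+\beta_i(t)$, and belief $x_i(t):=\alpha_i(t)/n_i(t)$. Initial values are deterministic, and $\bar n:=\max_in_i(0)$. The agent also has a baseline law $P_i$ on $\mathcal A_i$, with mean $p_i\in Q_i$. The baseline supply is $W:=\sum_ip_i$.

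A \emph{policy} either recommends an itinerary in $\mathcal A_i$ to agent $i$ or withholds advice. It may depend on $\mathcal F_{t-1}$ and may be randomized. It is \emph{constant} if the profile of recommendations is drawn in every epoch from one fixed law, independently of the past.

\begin{assumption}[Belief-driven adherence]\label{ass:adh}
Given $\mathcal F_{t-1}$ and the recommendations, agents act independently. Agent $i$ is adherent with probability $x_i(t)$. An adherent agent who receives a recommendation performs it. Every other agent draws an itinerary from $P_i$.
\end{assumption}

Withholding advice thus has the same effect as recommending a draw from $P_i$. Let $a_i(t)$ be the itinerary performed and $B_i(t):=\mathbf 1\{a_i(t)\ne\emptyset\}$.

\subsection{Demand, Matching, and Belief Updates}

\begin{assumption}[Demand and matching]\label{ass:match}
Given $\mathcal F_{t-1}$ and all decisions in epoch $t$, demand satisfies $D_z(t)\sim\mathrm{Poisson}(\lambda_z)$. Of the $N_z(t)$ agents whose itineraries contain $z$, exactly $S_z(t):=\min\{N_z(t),D_z(t)\}$ are allocated, chosen uniformly at random.
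\end{assumption}

An agent who is not allocated in a market travels that leg empty, so the rest of the itinerary is unaffected. Let $A_i(t)$ be the fraction of the markets of $a_i(t)$ in which $i$ is allocated, with $A_i(t)=0$ if $a_i(t)=\emptyset$. Once per epoch, $\alpha_i$ increases by $A_i(t)$ and $\beta_i$ by $B_i(t)-A_i(t)$. Hence
\begin{equation}\label{eq:update}
x_i(t+1)=x_i(t)+\frac{B_i(t)\bigl(A_i(t)-x_i(t)\bigr)}{n_i(t)+1}.
\end{equation}
As in \cite{brar}, and unlike in \cite{aavr,policymap}, every participation updates the belief, including one in which the platform was ignored.

\subsection{Performance Benchmark}

\begin{definition}[Autonomous service region]
The service region is $\mathcal R:=\{r\in Q: r\le\lambda\}$.
\end{definition}

Since $S(t)\in Q$ and $S(t)\le D(t)$, we have $\E S(t)\in\mathcal R$ however the fleet is operated. This includes a fully controlled fleet that sees demand in advance. Attaining every point of $\mathcal R$ therefore means matching that fleet in throughput, in fare revenue, and in any other nondecreasing function of expected service.

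\begin{definition}[Baseline allocation rate]
Let $\underline s_z:=0$ if $\lambda_z=0$, and otherwise
\[
\underline s_z:=\Bigl(1-\frac2{\sqrt{\lambda_z}}\Bigr)^{+}\frac{\lambda_z}{\max\{\lambda_z,W_z\}}.
\]
The baseline allocation rate of agent $i$ is
\[
b_i:=\sum_{a\ne\emptyset}\frac{P_i(a)}{|a|}\sum_{z\in a}\underline s_z .
\]
\end{definition}

Apart from the finite-size factor, $b_i$ is the fluid value of $\E A_i$ when the platform gives no advice.

\begin{assumption}[Viable baselines]\label{ass:b}
There is $b\in(0,1/2)$ such that $b_i\ge b$ for all $i$.
\end{assumption}

Since $b$ is only a lower bound, the restriction $b<1/2$ excludes no instance.

\section{Theoretical Analysis}\label{sec:theory}
Assumptions~\ref{ass:adh} and~\ref{ass:match} hold throughout. The data $(\lambda,\mathcal A_i,P_i)$ do not depend on $t$ until Section~\ref{sec:varying}.

\subsection{Allocation Bounds}
Given the past and the recommendations, the number of competitors of an agent in a market is a sum of independent Bernoulli variables. If recommendations are drawn independently across agents, the same is true given the past alone.

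\begin{lemma}[Allocation bounds]\label{lem:alloc}
Let $M$ be a sum of independent Bernoulli variables with mean $\bar M$, let $D\sim\mathrm{Poisson}(\lambda)$ be independent of $M$, and let $s:=\E\min\{1,D/(1+M)\}$.
\begin{enumerate}
\item[(a)] If $\lambda>0$ and $Y\ge\max\{\bar M,\lambda\}$, then $s\ge(1-2/\sqrt\lambda)\lambda/Y$.
\item[(b)] If $\bar M\le\lambda$, then $1-s\le\exp\bigl(-(\sqrt\lambda-\sqrt{\bar M})^2\bigr)$.
\item[(c)] If $\bar M>0$, then $s\le\lambda/\bar M$.
\item[(d)] If $0\le v\le\min\{\bar M,\lambda\}$, then $\E\min\{M,D\}\ge v-\sqrt v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $\E(X-\E X)^+=\E(\E X-X)^+\le\frac12\sqrt{\operatorname{Var}X}$, and the fact that the variances of $M$ and $D$ are at most their means.

For (a), we may assume $\lambda\ge4$. We have
\[
\min\Bigl\{1,\frac D{1+M}\Bigr\}\ge\frac{\min\{D,\lambda\}}{\max\{1+M,Y\}}.
\]
The numerator has mean at least $\lambda-\frac12\sqrt\lambda$. The denominator has mean at most $Y+1+\frac12\sqrt Y\le Y(1+1/\sqrt\lambda)$. Independence and Jensen's inequality give (a).

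For (b), every $v\ge1$ gives
\[
1-s\le\Prob(M\ge D)\le\E v^{M-D}\le e^{\bar M(v-1)+\lambda(1/v-1)}.
\]
Take $v=\sqrt{\lambda/\bar M}$, or let $v\to\infty$ if $\bar M=0$.

For (c), note that $s\le\lambda\,\E[1/(1+M)]$ and
\[
\E\frac1{1+M}=\int_0^1\E v^M\,dv\le\int_0^1e^{-\bar M(1-v)}\,dv\le\frac1{\bar M}.
\]

For (d), thin $M$ and $D$ to variables $M'\le M$ and $D'\le D$ with mean $v$ and variance at most $v$. Then take expectations in $\min\{M',D'\}\ge v-(v-M')^+-(v-D')^+$.
\end{proof}

\subsection{The Projection Policy}
Fix $\varepsilon\in(0,1]$ and $k>0$, and put $\delta:=e^{-k^2}$.

\begin{definition}[Safe target]
A vector $c\in Q$ is safe if $\sqrt{c_z+\varepsilon W_z}\le\sqrt{\lambda_z}-k$ whenever $c_z>0$.
\end{definition}

Every $r\in\mathcal R$ yields the safe target
\begin{equation}\label{eq:target}
c_z:=\bigl(r_z-\varepsilon W_z-2k\sqrt{r_z}\bigr)^+ .
\end{equation}
Indeed, $c\in Q$ by down-closedness, and $c_z>0$ implies $\sqrt{r_z}>2k$ and $c_z+\varepsilon W_z\le(\sqrt{r_z}-k)^2$.

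Algorithm~\ref{alg} subtracts the supply expected from nonadherent agents from the target. It then projects the remainder onto the set of supplies that adherent agents can provide. This is a convex quadratic program, and for a time-expanded network it has polynomial size in the arc flows. Occasionally withholding advice ensures that every agent keeps participating.

\begin{algorithm}[t]
\caption{Projection policy at epoch $t$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Safe target $c$, beliefs $x=x(t)$, parameter $\varepsilon$.
\STATE $w\leftarrow\sum_i(1-x_i)p_i$ and $d\leftarrow(c-w)^+$.
\STATE $f\leftarrow$ Euclidean projection of $d$ onto $F(x):=\sum_ix_iQ_i$.
\STATE Write $f=\sum_ix_iu_i$ with $u_i\in Q_i$, and choose laws $U_i$ on $\mathcal A_i$ with means $u_i$.
\STATE Independently for each $i$, draw an itinerary from $U_i$. If it is empty, withhold advice with probability $\varepsilon$. In all other cases, recommend the drawn itinerary.
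\end{algorithmic}
\end{algorithm}

Define the planned supply $y:=w+f$, the \emph{deficit} $\theta:=d-f$, and the potential $\Psi(x):=\frac12\|\theta\|^2$. The \emph{marginal value} of the adherence of agent $i$ is
\[
\pi_i:=\mu_i-\theta^\top p_i\ge0,\qquad\text{where }\ \mu_i:=\max_{a\in\mathcal A_i}\theta^\top a .
\]

\begin{lemma}[Geometry of the projection]\label{lem:geom}
Let $x,x'\in(0,1)^K$, and evaluate all quantities at $x$.
\begin{enumerate}
\item[(a)] We have $\theta=(c-y)^+$, and $y_z\le c_z$ whenever $f_z>0$. Moreover, $\|\theta\|\le\|(c-w-f')^+\|$ for all $f'\in F(x)$.
\item[(b)] We have $\theta^\top u_i=\mu_i$. If $\pi_i>0$, then $U_i(\emptyset)=0$.
\item[(c)] $\sum_i\pi_i(1-x_i)\ge2\Psi(x)$.
\item[(d)] $\Psi(x')\le\Psi(x)-\sum_i\pi_i(x_i'-x_i)+LK\|x'-x\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f'\in F(x)$, down-closedness gives $\min\{f',d\}\in F(x)$, and
\[
d-\min\{f',d\}=(d-f')^+=(c-w-f')^+.
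\]
This proves the norm inequality in (a). Taking $f'=f$ and using uniqueness of the projection gives $f\le d$, which yields the rest of (a).

The projection satisfies $\theta^\top(f'-f)\le0$ for all $f'\in F(x)$. Varying only $u_i$ and using $x_i>0$ gives $\theta^\top u_i=\mu_i$. Thus $U_i$ is supported on maximizers of $\theta^\top a$. If $\pi_i>0$, then $\mu_i>0$, so $\emptyset$ is not a maximizer. This proves (b).

By (b), $\theta^\top y=\sum_i\mu_i-\sum_i\pi_i(1-x_i)$. Since $c\in Q$, we also have $\theta^\top c\le\sum_i\mu_i$. Hence
\[
\sum_i\pi_i(1-x_i)\ge\theta^\top(c-y)=\|\theta\|^2,
\]
which is (c).

For (d), keep the same $u_i$ at beliefs $x'$. The resulting supply is $y+\Delta$, where $\Delta:=\sum_i(x_i'-x_i)(u_i-p_i)$. By (a) applied at $x'$, and since $c-y\le\theta$,
\[
2\Psi(x')\le\|(c-y-\Delta)^+\|^2\le\|\theta-\Delta\|^2.
\]
Here $\theta^\top\Delta=\sum_i\pi_i(x_i'-x_i)$. The vectors $u_i,p_i$ are nonnegative, so $\|u_i-p_i\|^2\le\|u_i\|^2+\|p_i\|^2\le2L$. Cauchy--Schwarz then gives $\|\Delta\|^2\le2LK\|x'-x\|^2$.
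\end{proof}

\begin{lemma}[Valuable agents gain trust]\label{lem:drift}
Under Algorithm~\ref{alg}, $\E_tN(t)\ge y$ and
\begin{equation}\label{eq:load}
\E_tN_z(t)\le
\begin{cases}
(\sqrt{\lambda_z}-k)^2<\lambda_z,&f_z>0,\\
w_z+\varepsilon(W_z-w_z)\le W_z,&f_z=0.
\end{cases}
\end{equation}
Moreover,
\begin{equation}\label{eq:service}
\E_tS_z(t)\ge c_z-\sqrt{c_z}-\theta_z(t).
\end{equation}
If Assumption~\ref{ass:b} holds, then $\E_tB_i\ge\varepsilon b$ for every agent, and every agent with $\pi_i>0$ satisfies
\begin{equation}\label{eq:drift}
\E_t\bigl[B_i(A_i-x_i)\bigr]\ge b(1-x_i)-\delta\,\E_tB_i .
\end{equation}
\end{lemma}

\begin{proof}
We have $\E_tN=y+\varepsilon\sum_ix_iU_i(\emptyset)p_i$ and $\sum_ix_ip_i=W-w$. Lemma~\ref{lem:geom}(a) and safety give \eqref{eq:load}. Lemma~\ref{lem:alloc}(d) with $v=\min\{y_z,c_z\}=c_z-\theta_z$ gives \eqref{eq:service}.

A baseline draw is nonempty with probability at least $b_i\ge b$. An empty recommendation is withheld with probability $\varepsilon$. Hence $\E_tB_i\ge\varepsilon b$.

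By \eqref{eq:load} and Lemma~\ref{lem:alloc}(a), an agent in market $z$ is allocated with probability at least $\underline s_z$. So, given nonadherence, $A_i$ has mean at least $b$, and $B_i(A_i-x_i)$ has mean at least $b-x_i$.

Now let $\pi_i>0$. Given adherence, the agent performs a nonempty draw from $U_i$, by Lemma~\ref{lem:geom}(b). Each market $z$ in that draw has $f_z\ge x_iu_{iz}>0$. By \eqref{eq:load} and Lemma~\ref{lem:alloc}(b), $A_i$ then has mean at least $1-\delta$. The left side of \eqref{eq:drift} is therefore at least
\[
(1-x_i)(b-x_i)+x_i(1-\delta-x_i)=b(1-x_i)-\delta x_i .
\]
Finally, $x_i\le\E_tB_i$ for such an agent.
\end{proof}

\subsection{Attaining the Autonomous Service Region}

\begin{theorem}[Global deficit bound]\label{thm:main}
Let Assumption~\ref{ass:b} hold, let $c$ be safe, and set $C:=\bigl((\bar n+2)/(\varepsilon b)\bigr)^{2b}$. Under Algorithm~\ref{alg}, for all initial beliefs and all $t\ge1$,
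\begin{equation}\label{eq:main}
\E\|\theta(t)\|^2\le CLK^2\Bigl(\frac{5\,t^{-2b}}{1-2b}+\frac{\delta}{b}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Write $\Psi_t:=\Psi(x(t))$, $\tau:=\bar n+1$, $\nu:=\varepsilon b$, and
\[
e_i(t):=\frac{\delta B_i(t)}{n_i(t)+1}+\frac{B_i(t)}{(n_i(t)+1)^2}.
\]
Since $0\le\theta\le c$, $c_z\le K$, and $\sum_zc_z\le LK$, we have $\pi_i\le LK$ and $\Psi_0\le LK^2/2$.

Apply Lemma~\ref{lem:geom}(d) to the update \eqref{eq:update}. Agents with $\pi_i=0$ do not contribute to the linear term, and the others satisfy \eqref{eq:drift}. Thus
\[
\E_t\Psi_{t+1}\le\Psi_t-b\sum_i\frac{\pi_i(1-x_i)}{n_i(t)+1}+LK\sum_i\E_te_i(t).
\]
Each term of the middle sum is nonnegative, and $n_i(t)+1\le t+\tau$. Lemma~\ref{lem:geom}(c) therefore gives
\begin{equation}\label{eq:recursion}
\E\Psi_{t+1}\le\Bigl(1-\frac{2b}{t+\tau}\Bigr)\E\Psi_t+LK\sum_i\E e_i(t).
\end{equation}
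For $0\le s\le t$,
\[
\prod_{j=s}^{t-1}\Bigl(1-\frac{2b}{j+\tau}\Bigr)\le\Bigl(\frac{s+\tau}{t+\tau}\Bigr)^{2b},
\]
and $s+\tau\le(\bar n+2)\max\{s,1\}$. Iterating \eqref{eq:recursion} yields
\begin{equation}\label{eq:iterated}
\E\Psi_t\le\Bigl(\frac{\bar n+2}{t}\Bigr)^{2b}\Bigl(\frac{LK^2}2+LK\sum_iE_i\Bigr),
\end{equation}
where $E_i:=\E\sum_{s<t}(s+1)^{2b}e_i(s)$.

We bound $E_i$ by counting the agent's own participations. Let $T_j-1$ be the epoch of the $j$th one. Since $\E_tB_i\ge\nu$ in every epoch, $\E T_j\le j/\nu$, and Jensen's inequality gives $\E T_j^{2b}\le(j/\nu)^{2b}$. At that epoch $n_i+1\ge j$. Only indices $j\le t$ can occur before epoch $t$. Hence
\begin{align*}
E_i&\le\nu^{-2b}\sum_{j=1}^t\bigl(\delta j^{2b-1}+j^{2b-2}\bigr)\\
&\le\nu^{-2b}\Bigl(\frac{\delta t^{2b}}{2b}+\frac2{1-2b}\Bigr).
\end{align*}
Substituting into \eqref{eq:iterated} and using $\|\theta(t)\|^2=2\Psi_t$ proves \eqref{eq:main}.
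\end{proof}

For $r\in\mathcal R$, define the \emph{shortfall} $J_r(t):=\sum_z\bigl(r_z-\E S_z(t)\bigr)^+$.

\begin{theorem}[Autonomous service is attainable]\label{thm:region}
Let Assumption~\ref{ass:b} hold, let $K\ge2$, and let $r\in\mathcal R$. Run Algorithm~\ref{alg} with $k=\sqrt{2\ln K}$ and the target \eqref{eq:target}.
\begin{enumerate}
\item If $\varepsilon=K^{-1/2}$, then
\begin{equation}\label{eq:region}
\begin{aligned}
\limsup_{t\to\infty}J_r(t)\le{}&\bigl(2+\sqrt{8\ln K}\bigr)\sqrt{mLK}\\
&+K^{1/4}\sqrt{3mL(\bar n+2)/b}.
\end{aligned}
\end{equation}
\item If $\gamma\in(0,1)$ and $\varepsilon=\gamma/(2L)$, then $J_r(t)\le\gamma K$ for all $t\ge t_0$ and $K\ge K_0$, where $t_0$ and $K_0$ depend only on $(\gamma,m,L,b,\bar n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:target} and \eqref{eq:service},
\[
r_z-\E S_z(t)\le\varepsilon W_z+(2k+1)\sqrt{r_z}+\E\theta_z(t).
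\]
Both $W$ and $r$ have coordinate sum at most $LK$. By Cauchy--Schwarz,
\begin{equation}\label{eq:J}
J_r(t)\le\varepsilon LK+(2k+1)\sqrt{mLK}+\sqrt{m\,\E\|\theta(t)\|^2}.
\end{equation}
Here $\delta=K^{-2}$. In case 1, $\varepsilon LK\le\sqrt{mLK}$. Also $b^{-2b}\le e^{2/e}<3$, so $C\le3(\bar n+2)\sqrt K$, and \eqref{eq:main} gives \eqref{eq:region}. In case 2, $C$ does not depend on $K$, and \eqref{eq:main} gives $J_r(t)/K\le\gamma/2+O(t^{-b})+O(\sqrt{\ln K/K})$.
\end{proof}

Thus the time needed to reach a given relative accuracy does not grow with the fleet. The theorem makes no claim that beliefs converge or become high.

\subsection{Unknown Beliefs and Preferences}
Suppose the platform is given the target and the families $\mathcal A_i$, but not the priors or the baseline laws. Suppose it observes itineraries, allocations, and whether each agent was adherent. Define
\[
\hat x_i(t):=\frac{1+\sum_{s<t}A_i(s)}{2+\sum_{s<t}B_i(s)}.
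\]
Let $\hat p_i(t)$ be the average itinerary of agent $i$ over past nonadherent epochs, or zero if there are none.

\begin{theorem}[Data-driven implementation]\label{thm:data}
In the setting of Theorem~\ref{thm:region}, part 1, the bound \eqref{eq:region} still holds if Algorithm~\ref{alg} uses $(\hat x(t),\hat p(t))$ in place of $(x(t),p)$.
\end{theorem}

\begin{proof}
The bound $\E_tB_i\ge\nu=\varepsilon b$ does not depend on the estimates. So $n_i(t)\to\infty$ and $\hat x_i-x_i\to0$ almost surely. Also,
\[
\sum_t(1-x_i(t))\ge\sum_t\frac{\beta_i(0)}{\bar n+t}=\infty.
\]
By L\'evy's conditional Borel--Cantelli lemma \cite{williams}, agent $i$ is nonadherent infinitely often. The itineraries in those epochs are i.i.d.\ with law $P_i$, so $\hat p_i\to p_i$ almost surely.

Use hats for quantities computed from the estimates, and keep $\theta,\pi,\Psi$ for those computed from $(x,p)$. Below, $o(1)$ denotes a bounded term tending to zero almost surely as $t\to\infty$. The projection is unique and $F(x)$ varies continuously. Hence $\theta$ and $\pi$ are continuous in $(x,p)$ on the compact set $[0,1]^K\times\prod_iQ_i$. It follows that $\hat\theta-\theta=o(1)$ and $\hat\pi-\pi=o(1)$.

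The true mean supply differs by $o(1)$ from the one predicted by the estimates. So \eqref{eq:load} and \eqref{eq:service} hold up to $o(1)$, with $\hat f$ in place of $f$. The proof of Lemma~\ref{lem:drift} then gives \eqref{eq:drift} up to $o(1)$ whenever $\hat\pi_i>0$. Multiplying by $\hat\pi_i$ and then replacing $\hat\pi_i$ by $\pi_i$ gives, for every agent,
\[
\pi_i\E_t[B_i(A_i-x_i)]\ge\pi_i\bigl(b(1-x_i)-\delta\E_tB_i\bigr)-o(1).
\]
Thus \eqref{eq:recursion} holds with the extra term $\sum_i\E[o(1)/(n_i(t)+1)]$.

The count $n_i(t)$ stochastically dominates $X\sim\mathrm{Bin}(t,\nu)$, and
\[
\E\frac1{(X+1)^2}\le\E\frac2{(X+1)(X+2)}\le\frac2{\nu^2(t+1)^2}.
\]
By Cauchy--Schwarz and bounded convergence, the extra term is $o(1/t)$. Its contribution to \eqref{eq:iterated} therefore tends to zero. Hence $\limsup_t\E\|\theta(t)\|^2\le CLK^2\delta/b$. Since \eqref{eq:J} holds up to a vanishing term, \eqref{eq:region} follows.
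\end{proof}

If $W$ is also unknown, one may use $K$ in place of $W_z$ in \eqref{eq:target}. The target remains safe, and \eqref{eq:region} increases by at most $m\sqrt K$.

\subsection{Optimality of the Rate and Failure of Constant Control}

\begin{theorem}[The exponent is optimal]\label{thm:rate}
Let $m=2$, $\mathcal A_i=\{\emptyset,\{1\},\{2\}\}$, $\lambda_1\ge K$, $\lambda_2=0$, and $\alpha_i(0)=\beta_i(0)=1$. Let each baseline choose $\{1\}$ with probability $b_0\in[0,1/2)$ and $\{2\}$ otherwise. Then $r=(K,0)\in\mathcal R$, and every policy satisfies
\[
J_r(t)\ge\tfrac12(1-b_0)K(t+2)^{-b_0}\qquad\text{for all }t.
\]
\end{theorem}

\begin{proof}
A nonadherent agent fails with probability at least $1-b_0$, and $1-x_i(t)\ge\beta_i(t)/(t+2)$. Therefore
\[
\frac{\E\beta_i(t+1)}{\E\beta_i(t)}\ge1+\frac{1-b_0}{t+2}\ge\Bigl(\frac{t+3}{t+2}\Bigr)^{1-b_0}.
\]
It follows that $\E\beta_i(t)\ge((t+2)/2)^{1-b_0}$, and so $\E[1-x_i(t)]\ge\frac12(t+2)^{-b_0}$. Finally, $K-\E N_1(t)\ge(1-b_0)\sum_i\E[1-x_i(t)]$.
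\end{proof}

As $\lambda_1\to\infty$ in this instance, $b_i\to b_0$, and $c=r$ is safe with arbitrarily small $\delta$. The last line of the proof also bounds $\E\theta_1(t)$ from below for this target. So the exponent in \eqref{eq:main} cannot be improved. The case $b_0=0$ shows that Assumption~\ref{ass:b} cannot be dropped.

The next lemma serves both remaining lower bounds. It uses only the belief update, so it also applies in time-varying environments.

\begin{lemma}[Low-trust trap]\label{lem:trap}
Let $\emptyset\ne G\subseteq\mathcal I$, $h,\gamma,\eta\in(0,1)$, and $H>0$. Let $T\ge4/\eta$ be an integer or $\infty$, and call epoch $t$ exceptional if $T$ is finite and divides $t+1$. Call $i\in G$ low at $t$ if $x_i(s)<h$ for all $s\le t$. Let $\sigma$ be the first epoch at which fewer than $(1-\gamma)|G|$ agents are low.

Suppose $hn_i(0)-\alpha_i(0)\ge H$ for all $i\in G$. Suppose also that, at every nonexceptional $t<\sigma$, each low agent satisfies $\E_t[A_i-hB_i]\le-\eta$. Then $\Prob(\sigma<\infty)\le e^{-4\eta H}/\gamma$.
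\end{lemma}

\begin{proof}
Let $Y_i(t):=\alpha_i(t)-hn_i(t)$, and let $\sigma_i$ be the first $t$ with $Y_i(t)\ge0$. Agent $i$ is low exactly when $t<\sigma_i$. The increments $A_i-hB_i$ of $Y_i$ lie in $[-h,1-h]$.

Hoeffding's lemma \cite{hoeffding} states that $\ln\E e^{vX}\le v\E X+v^2/8$ if $X$ lies in an interval of length one. So for $t<\sigma\wedge\sigma_i$,
\[
\ln\E_te^{4\eta(A_i-hB_i)}\le g_t,
\]
where $g_t:=-2\eta^2$ at nonexceptional epochs and $g_t:=4\eta$ at exceptional ones. At most $\eta t/4$ epochs before $t$ are exceptional, so $\sum_{s<t}g_s\le-2\eta^2t+6\eta\cdot\eta t/4\le0$.

The process $\exp(4\eta Y_i(t)-\sum_{s<t}g_s)$, stopped at $\sigma\wedge\sigma_i$, is thus a nonnegative supermartingale. It starts at or below $e^{-4\eta H}$, and it reaches at least $1$ on the event $\{\sigma_i\le\sigma,\ \sigma_i<\infty\}$. That event therefore has probability at most $e^{-4\eta H}$. If $\sigma<\infty$, it occurs for more than $\gamma|G|$ agents. Markov's inequality completes the proof.
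\end{proof}

\begin{theorem}[Constant policies lose order $K$]\label{thm:static}
Let $K\ge1600$, $\mathcal Z=\{0,\dots,100\}$, $\lambda_0=K$, and $\lambda_j=K/100$ for $j\ge1$. Let $\mathcal A_i$ consist of the subsets of $\{1,\dots,100\}$ and the subsets of the pairs $\{0,j\}$, $j\ge1$. Let every baseline itinerary be $\{1,\dots,100\}$, and let $(\alpha_i(0),\beta_i(0))=(1,17)$.

Then $\lambda\in\mathcal R$ and Assumption~\ref{ass:b} holds with $b=1/200$, but every constant policy has $J_\lambda(t)\ge K/2400$ for all $t$.
\end{theorem}

\begin{proof}
Giving each agent a uniformly random pair $\{0,j\}$ shows $\lambda\in Q$. Also $b_i=(1-20/\sqrt K)/100\ge1/200$.

Let $Z(t)$ count the agents whose itinerary is not a pair $\{0,j\}$. Give weight $100$ to market $0$ and weight $1$ to the others. Each such pair has weight $101$, every other itinerary has weight at most $100$, and $\lambda$ has weight $101K$. Since $S\le N$, it follows that $100J_\lambda(t)\ge\E Z(t)$. We show that $\E Z(t)\ge K/24$.

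Let $G$ be the set of agents who are recommended $\{0\}$ with probability at most $1/2$. An agent who is recommended $\{0\}$ is counted in $Z(t)$ whether adherent or not. So if $|G|<K/3$, then $\E Z(t)\ge K/3$.

If $|G|\ge K/3$, apply Lemma~\ref{lem:trap} with $h=\gamma=1/2$, $H=8$, and $T=\infty$. Before $\sigma$, whatever the recommendations, the mean number of competitors in any market $j\ge1$ is at least $(K/6-1)/2\ge8K/100$. By Lemma~\ref{lem:alloc}(c), the allocation probability there is at most $1/8$.

The mean of $A_i-B_i/2$ is then at most $-3/8$ on the baseline itinerary, at most $1/2$ on $\{0\}$, and at most $1/16$ on any other itinerary. For a low agent, it follows that
\[
\E_t[A_i-B_i/2]\le-\tfrac38(1-x_i)+\tfrac9{32}x_i\le-\tfrac3{64}.
\]
Hence $\Prob(\sigma<\infty)\le2e^{-3/2}<1/2$. On $\{\sigma>t\}$, at least $K/6$ agents are each nonadherent with probability at least $1/2$. Thus $\E Z(t)\ge K/24$.
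\end{proof}

\subsection{A Sharp Threshold Under Time-Varying Demand}\label{sec:varying}
We now let $\lambda(t)$, $\mathcal A_i(t)$, $P_i(t)$, and the safe target $c(t)\in Q(t)$ be arbitrary $\mathcal F_{t-1}$-measurable quantities. For instance, they may depend on where earlier trips left the vehicles. Algorithm~\ref{alg} uses their current values.

\begin{assumption}[Bounded oversupply]\label{ass:kappa}
There are constants $\kappa,\lambda_{\min},\ell>0$ such that, for all $z$, $i$, and $t$,
\[
W_z(t)\le\kappa\lambda_z(t),\quad\lambda_z(t)\ge\lambda_{\min},\quad P_i(t)(\emptyset)\le1-\ell .
\]
\end{assumption}

Define
\begin{equation}\label{eq:xi}
\xi(\kappa):=
\begin{cases}
1,&\kappa<4,\\[2pt]
\frac12\bigl(1-\sqrt{1-4/\kappa}\bigr),&\kappa\ge4.
\end{cases}
\end{equation}
For $\kappa\ge4$, this is the smaller root of $\kappa x(1-x)=1$.

\begin{theorem}[Guaranteed adherence and service]\label{thm:below}
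Let Assumption~\ref{ass:kappa} hold with $\rho:=\kappa\varepsilon+2/\sqrt{\lambda_{\min}}<1$, and let $\zeta(t):=\min_ix_i(t)$. Under Algorithm~\ref{alg}, from any initial beliefs, almost surely
\[
\liminf_{t\to\infty}\zeta(t)\ge\min\Bigl\{1-\rho,\ \xi\Bigl(\frac\kappa{1-\rho}\Bigr)\Bigr\}.
\]
Moreover, $\|\theta(t)\|\le(1-\zeta(t))\|c(t)\|$ in every epoch.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:geom}(a), \eqref{eq:load}, and \eqref{eq:service} concern a single epoch, so they remain valid. Since $\zeta c\in F(x)$, Lemma~\ref{lem:geom}(a) gives the bound on $\theta$.

We have $w_z\le\kappa(1-\zeta)\lambda_z$. By \eqref{eq:load},
\[
\E_tN_z\le\lambda_z(1+\kappa\varepsilon)\max\{1,\kappa(1-\zeta)\}.
\]
By Lemma~\ref{lem:alloc}(a), every allocation probability is at least $\varphi(\zeta(t))$, where
\[
\varphi(v):=\frac{1-\rho}{\max\{1,\kappa(1-v)\}}.
\]
Hence $\E_t[A_i-\varphi(\zeta(t))B_i]\ge0$. As in Lemma~\ref{lem:drift}, $\E_tB_i\ge\varepsilon\ell$. A martingale with bounded increments is $o(t)$ almost surely \cite{williams}, so
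\begin{align*}
\textstyle\sum_{s<t}A_i(s)&\ge\textstyle\sum_{s<t}\varphi(\zeta(s))B_i(s)-o(t),\\
\textstyle\sum_{s<t}B_i(s)&\ge\varepsilon\ell t-o(t).
\end{align*}
Let $\zeta_\infty:=\liminf_t\zeta(t)$. Since $\varphi$ is continuous and nondecreasing, these bounds give $\liminf_tx_i(t)\ge\varphi(\zeta_\infty)$ for each of the finitely many agents. Thus $\zeta_\infty\ge\varphi(\zeta_\infty)$.

If $\kappa(1-\zeta_\infty)\le1$, this says $\zeta_\infty\ge1-\rho$. Otherwise it says $\zeta_\infty(1-\zeta_\infty)\ge(1-\rho)/\kappa$. That forces $\kappa/(1-\rho)\ge4$ and $\zeta_\infty\ge\xi(\kappa/(1-\rho))$.
\end{proof}

Fix $m$ and $\kappa$, let $\lambda_{\min}$ be proportional to $K$, and take $\varepsilon=K^{-1/2}$ and $k=1$. The guaranteed level then tends to $\xi(\kappa)$ as $K\to\infty$. If $\kappa<4$, every agent's adherence is eventually $1-O(K^{-1/2})$. By \eqref{eq:target} and \eqref{eq:service}, any sequence of $\mathcal F_{t-1}$-measurable service vectors $r(t)\in\mathcal R(t)$ is then eventually met up to $O(\sqrt K)$, in conditional expectation. For $\kappa>4$, no policy can guarantee more than $\xi(\kappa)$, already in the one-market model of \cite{brar}.

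\begin{theorem}[The threshold is sharp]\label{thm:above}
Fix $\kappa>4$ and $\gamma\in(0,1)$. There exist $p\in(0,1)$ and integers $T,n_0,K_0$ with the following property. Let $m=1$, $\mathcal A_i=\{\emptyset,\{1\}\}$, $K\ge K_0$, $p_i=p$, $x_i(0)\le\xi(\kappa)$, and $n_i(0)\ge n_0$. Let $\lambda(t)=K$ if $T$ divides $t+1$, and $\lambda(t)=pK/\kappa$ otherwise.

Then Assumption~\ref{ass:kappa} holds with $\lambda_{\min}=pK/\kappa$ and $\ell=p$, and under every policy
\[
\Prob\Bigl(\sup_t\frac1K\sum_ix_i(t)\le\xi(\kappa)+\gamma\Bigr)\ge1-\gamma .
\]
Moreover, $\E S(t)\le(\xi(\kappa)+\gamma)K$ for all $t$, although $\mathcal R(t)=[0,K]$ in every $T$th epoch.
\end{theorem}

\begin{proof}
Assumption~\ref{ass:kappa} is immediate from $W=pK$. Write $\xi=\xi(\kappa)<1/2$ and set $p:=\gamma/4$. Choose $h$ with $\xi<h<\min\{\xi+\gamma/4,1/2\}$, so that $\kappa h(1-h)>1$. Choose $\gamma'\in(0,\gamma/4]$ so small that
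\[
\bar s:=\frac1{\kappa(1-h)(1-2\gamma')}<h .
\]
Set $\eta:=p(1-h)(h-\bar s)$, $T:=\lceil4/\eta\rceil$, and $K_0:=\lceil1/\gamma'\rceil$.

We apply Lemma~\ref{lem:trap} with $G=\mathcal I$ and $\gamma'$ in place of $\gamma$. Before $\sigma$, whatever the recommendations, the mean number of competitors is at least
\[
p(1-h)\bigl((1-\gamma')K-1\bigr)\ge p(1-h)(1-2\gamma')K .
\]
At nonexceptional epochs, Lemma~\ref{lem:alloc}(c) thus bounds the allocation probability by $\bar s$. A low agent participates with probability at least $p(1-h)$, so $\E_t[A_i-hB_i]\le-\eta$. We may take $H=(h-\xi)n_0$. Choose $n_0$ so large that $\Prob(\sigma<\infty)\le\gamma/4$.

On $\{\sigma=\infty\}$, mean adherence never exceeds $h+\gamma'\le\xi+\gamma/2$. This proves the first bound, and it shows that expected mean adherence is at most $\xi+3\gamma/4$. Finally, $\E S(t)\le\E N(t)\le\sum_i(\E x_i(t)+p)\le(\xi+\gamma)K$.
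\end{proof}

The period $T$ does not depend on $K$, so for small $\gamma$ the time-averaged loss is of order $K$. Time homogeneity across epochs therefore cannot be removed from Theorem~\ref{thm:region}.

\section{Numerical Illustration}\label{sec:numerical}
The values below come from closed-form calculations. They are not simulations, and no proof relies on them.

\subsection{Convergence trajectories}
Consider the network of Theorem~\ref{thm:static} with $5$ in place of $100$. We use the fluid approximation with a common belief $x$, a continuous count $n$, and negligible margins, starting from $x=1/4$ and $n=4$. Under both policies below, total service is $(1+x)K$, against an autonomous optimum of $2K$.

If the platform always recommends the autonomous plan, a uniformly random pair $\{0,j\}$, then
\[
\frac{dx}{d\ln n}=\frac{(1-x)(1-2x)}{5-4x}.
\]
Adherence stalls at $1/2$, and service stalls at $1.5K$.

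Algorithm~\ref{alg} instead recommends only market $0$ while the other markets are flooded. This gives $dx/d\ln n=1/5$ until $x=4/5$, which occurs at $n\approx63$. The policy then reintroduces the other markets, and $dx/d\ln n=1-x$. Service reaches $1.99K$ at $n\approx1250$.

\subsection{Oversupply threshold}
Figure~\ref{fig:xi} shows the guarantee \eqref{eq:xi}. The simulations in \cite{brar} with $K=100$, $p=0.3$, and $\lambda=50$ have $\kappa=0.6$, well below the threshold. The example of multiple equilibria in that paper has $K=50$, $p=0.9$, and $\lambda=10$. Its ratio is $\kappa=4.5$, just above the threshold, where $\xi=1/3$.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=0.9\linewidth,height=4.3cm,xmin=0,xmax=10,ymin=0,ymax=1.1,xlabel={oversupply ratio $\kappa$},ylabel={$\xi(\kappa)$}]
\addplot[thick,domain=0:4]{1};
\addplot[thick,domain=0.1127:0.5,samples=80]({1/(x*(1-x))},{x});
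\addplot[dashed] coordinates {(4,0.5) (4,1)};
\end{axis}
\end{tikzpicture}
\caption{Best worst-case level of adherence and of per-epoch service in large markets with time-varying demand, for $\kappa\ne4$ (Theorems~\ref{thm:below} and~\ref{thm:above}).}
\label{fig:xi}
\end{figure}

\section{Conclusion}
In time-homogeneous networks with viable baselines, belief-driven adherence costs no long-run service to first order in the fleet size. A projection feedback attains the autonomous service region with the optimal convergence exponent, whereas all constant policies can fail. The cost of human adherence lies in the transient, which can be unavoidably long when baseline allocation rates are small. When demand in large markets changes across epochs, the worst-case guarantee drops abruptly once baseline supply exceeds four times demand.

The analysis assumes beliefs without forgetting, one update per epoch, and baseline itineraries that do not react to matching outcomes within an epoch. Relaxing these assumptions, and finding the optimal policy for a given time-varying instance above the threshold, remain open.

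\end{document}
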